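\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\title{Logarithmic REM on the Interval: Centre of Mass, Scaling and a Short Proof of the Fyodorov--Le Doussal--Rosso Moment Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula for the moments of the partition function of the logarithmically correlated Random Energy Model on $[0,1]$, that is, of the total mass of Gaussian multiplicative chaos with weight $x^a(1-x)^b$. The formula was predicted by Fyodorov, Le Doussal and Rosso and by Ostrovsky, and was first proved by Remy and Zhu. The proof covers all inverse temperatures $0<\beta\le1$, all edge charges $a,b>-1-\beta^2$ and all complex orders for which the moment exists. It rests on one integration by parts, which shows that for $\beta<1$ the centre of mass $X$ of the Gibbs measure is Beta distributed and independent of $X(1-X)Z$, where $Z$ is the partition function. Scaling, monotonicity and convexity then determine the moments. The critical case follows from the known convergence of subcritical to critical chaos. The glass phase $\beta>1$ is not treated.
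\end{abstract}

\section{Introduction}

Gaussian potentials with logarithmic correlations appear in disordered systems, turbulence, random matrix theory and Liouville quantum gravity. The associated Random Energy Models (REM) have a glass transition \cite{CLD}, which in our units occurs at inverse temperature $\beta=1$. For $\beta<1$ the normalized Boltzmann weights converge to Kahane's Gaussian multiplicative chaos \cite{Kahane}, and the partition function $Z$ is the total mass of this random measure. Its distribution depends on the geometry and is known in very few cases.

Fyodorov and Bouchaud \cite{FB} predicted the answer for the circle. Fyodorov, Le Doussal and Rosso \cite{FLR} (FLR) then treated the interval $[0,1]$ with weight $x^a(1-x)^b$. There the positive integer moments of $Z$ are Selberg integrals, and FLR continued them to complex order by means of Barnes functions, for $a=b=0$ when $\beta<1$ and for general charges when $\beta=1$. Ostrovsky \cite{O09,O18} reached the high temperature formula independently. Since only finitely many positive integer moments exist, such a continuation is not a proof.

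The circular formula was proved by Remy \cite{Remy}, and again by Chhaibi and Najnudel \cite{CN} through orthogonal polynomials. The interval formula was proved by Remy and Zhu \cite{RZ}, who later recovered it within boundary Liouville theory \cite{RZ2}. The argument of \cite{RZ} is the simplest that we know of. It inserts a factor $(x-t)^{\beta^2}$ or $(x-t)$ in the partition function and shows that the resulting moments solve two hypergeometric equations in $t$. Expansions at the singular points and connection formulas yield two shift relations in $a$ and two in the order of the moment. These determine the answer for irrational $\beta^2$, and continuity gives the other values. The range $a\le-1$ requires delicate additional estimates.

Our aim is to obtain the same theorem from much less. We use one shift relation in $a$, which follows from the Beta law of the centre of mass of the Gibbs measure, and one shift relation in the order, which follows from varying the length of the interval. The ratio of the true moment to the predicted one is then periodic in each variable. Monotonicity in the charges and log-convexity in the order force it to be constant. No second order equation, singular expansion or tail estimate enters, and the range $a\le-1$ costs one application of dominated convergence.

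Several ingredients have a history. The integration by parts uses the vector field $x(1-x)\partial_x$ and the symmetrization from Aomoto's proof of Selberg's formula \cite{Aomoto}. For chaos measures, Gaussian integration by parts is the usual source of Ward identities \cite{KRV,RZ}. The shift relation in $a$ is equation (1.10) of \cite{RZ}. We have not seen the Beta law stated, but it can be regarded as a probabilistic form of the second hypergeometric equation of \cite{RZ}. Its mean was predicted by the replica method in \cite{FL}, and on the circle Beta laws govern the Verblunsky coefficients of the chaos \cite{CN}. The uniqueness argument is modelled on the Bohr--Mollerup theorem \cite{Artin}. It uses the log-normal factor of $Z$ (see \cite{O18}), whose removal was already observed in \cite[Section 1.3]{RZ} to make a second shift in the order dispensable.

The model and the theorem are given in Section 2. Sections 3 and 4 contain the proof for $\beta<1$ and the duality relation of FLR, and Section 5 treats $\beta=1$. FLR pass from the critical distribution to the minimum of the potential by a separate freezing hypothesis, which we neither use nor prove.

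\section{Model and moments}

\subsection{Interval model}

Write $\gamma=\beta^2$, and let $\E$ denote the average over the potential. Let $V$ be the centred Gaussian field with covariance $-2\ln|x-y|$. It exists on any interval of length $4$, because
\[
-2\ln|2\cos\theta-2\cos\theta'|=\sum_{n\ge1}\frac4n\cos n\theta\,\cos n\theta' .
\]
Fix a smooth, even, compactly supported probability density $\eta$, and let $V_\epsilon$ be the convolution of $V$ with $\epsilon^{-1}\eta(\cdot/\epsilon)$. On a compact interval $J$ of length less than $4$, and for small $\epsilon$, this is a smooth field with covariance $C_\epsilon(x-y)$, where
\begin{equation}\label{cov}
C_\epsilon(x)=C_1(x/\epsilon)-2\ln\epsilon,\qquad C_1=(-2\ln|\cdot|)*\eta*\eta .
\end{equation}
The function $C_1$ is smooth and even, and $xC_1'(x)\to-2$ as $|x|\to\infty$. Put
\[
e_\epsilon(x)=e^{-\beta V_\epsilon(x)-\gamma C_\epsilon(0)/2},\qquad \mu_\epsilon(dx)=e_\epsilon(x)\,dx .
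\]
For $0<\beta<1$ we use three textbook facts about multiplicative chaos, see \cite{RV} and \cite[Chapter 3]{BP}. None of them involves exact solvability.
\begin{itemize}
\item[(i)] As $\epsilon\to0$, $\mu_\epsilon$ converges weakly on $J$, in probability, to a finite measure $\mu$ without atoms. The limit does not depend on $\eta$.
\item[(ii)] If $I\subset J$ is an interval of positive length, then $\mu(I)>0$ almost surely and $\E\,\mu(I)^p<\infty$ for all $-\infty<p\le1$.
\item[(iii)] (Girsanov formula.) For measurable $\Psi\ge0$,
\[
\E\int_J\Psi(x,\mu)\,\mu(dx)=\int_J\E\,\Psi\big(x,|x-\cdot|^{-2\gamma}\mu\big)\,dx .
\]
\end{itemize}
The partition function and its rescaled version are, as in \cite{FLR},
\[
Z_{a,b}=\int_{(0,1)}x^a(1-x)^b\,\mu(dx),\qquad z_{a,b}=\Gamma(1-\gamma)\,Z_{a,b}.
\]

At $\beta=1$ one uses the critical chaos $\mu_c=\lim_{\epsilon\to0}\sqrt{\pi\ln(1/\epsilon)}\,\mu_\epsilon$. By Theorems 2.5 and 3.1 of \cite{Powell}, applied to $-V/\sqrt2$, this limit exists and
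\begin{equation}\label{crit}
\Gamma(1-\gamma)\,\mu\longrightarrow\mu_c\qquad\text{as }\beta\uparrow1,
\end{equation}
both limits being weak limits in probability. For $\beta=1$ we accordingly set $z_{a,b}=\int_{(0,1)}x^a(1-x)^b\mu_c(dx)$. These facts are needed only in Section 5.

\subsection{The moment formula}

Let $G_\beta$ be the generalized Barnes function in the normalization of \cite{FLR}, recalled in the Appendix. Put $\tau=1/\gamma$ and $\G(x)=G_\beta(\beta x)$. The function $\G$ is entire and positive on $(0,\infty)$. It has a simple zero at $0$ and no zero with $\Re x>0$. It satisfies
\begin{align}
\G(x+1)&=(2\pi)^{(\beta-1)/2}\,\beta^{1/2-\gamma x}\,\Gamma(\gamma x)\,\G(x),\label{G1}\\
\G(x+\tau)&=(2\pi)^{(1/\beta-1)/2}\,\beta^{x-1/2}\,\Gamma(x)\,\G(x),\label{G2}\\
h(x):=(\ln\G)''(x)&=\gamma\ln(\beta x)+o(1),\qquad x\to+\infty.\label{G3}
\end{align}
We measure the edge charges by
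\[
A=1+\frac{1+a}{\gamma},\qquad B=1+\frac{1+b}{\gamma},
\]
so that $a,b>-1-\gamma$ means $A,B>0$. With $\kappa=(2\pi)^{\beta-1}\beta^{\gamma}$, define
\begin{equation}\label{F}
F(q;a,b)=\kappa^q\,\frac{\G(\tau)\,\G(A)\,\G(B)\,\G(A+B+2q)}{\G(\tau+q)\,\G(A+q)\,\G(B+q)\,\G(A+B+q)} .
\end{equation}

\begin{theorem}
Let $0<\beta\le1$ and $a,b>-1-\gamma$, and put $q_*=\min(\tau,A,B)$. Then $0<z_{a,b}<\infty$ almost surely, and
\begin{equation}\label{main}
\E\,z_{a,b}^{-q}=F(q;a,b)\qquad\text{for all complex $q$ with }\Re q>-q_* .
\end{equation}
For real $q\le-q_*$ the moment is infinite.
\end{theorem}

Imaginary values of $q$ give the characteristic function of $\ln z_{a,b}$, so (\ref{main}) determines the distribution. For $\beta<1$ this is Theorem 1.1 of \cite{RZ}, whose $\gamma$ and $p$ are our $2\beta$ and $-q$. The function $M_\beta(s)$ of FLR is $F(s-1;a,b)$, and their expressions for it are recovered in the Appendix. Until Section 5 we assume $\beta<1$.

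\subsection{Scaling and negative moments}

Let $0<\lambda<1$. By (\ref{cov}), the field $V_{\lambda\epsilon}(\lambda\,\cdot)$ has the law of $V_\epsilon+N$, where $N$ is an independent centred Gaussian variable of variance $2\ln(1/\lambda)$. Hence $\mu(\lambda\,\cdot)$ has the law of $\lambda^{1+\gamma}e^{-\beta N}\mu$, which is the well known exact scale invariance \cite{BM}. Taking $\lambda=t$ if $t<1$ and $\lambda=1/t$ if $t>1$, we get for real $q$
\begin{equation}\label{scal}
\E\Big(\int_0^t x^a(t-x)^b\mu(dx)\Big)^{-q}=t^{-q(1+a+b+\gamma+\gamma q)}\;\E\,Z_{a,b}^{-q},\qquad 0<t<4,
\end{equation}
where the two sides may be infinite.

If $a>-1-\gamma$, choose $0<p<1$ with $1+a+\gamma-\gamma p>0$. Cutting $(0,1]$ into dyadic intervals and using (\ref{scal}) without charges,
\[
\E\,Z_{a,0}^{\,p}\le c\sum_{n\ge0}2^{-nap}\,\E\,\mu[0,2^{-n}]^p=c\,\E\,Z_{0,0}^{\,p}\sum_{n\ge0}2^{-np(1+a+\gamma-\gamma p)}<\infty .
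\]
By the symmetry $x\mapsto1-x$, it follows that $Z_{a,b}<\infty$ almost surely for all $a,b>-1-\gamma$. Also $Z_{a,b}$ is at least a constant times $\mu[\frac14,\frac34]$. By (ii), the negative moments
\[
S(q;a,b)=\E\,z_{a,b}^{-q},\qquad q>0,
\]
are therefore finite and positive. They are smooth in $q$ and tend to $1$ as $q\downarrow0$.

\section{Two recursion relations for the negative moments}

\subsection{The centre of mass of the Gibbs measure}

Fix $a,b>-1-\gamma$. Writing $1=x+(1-x)$ splits the partition function as
\[
Z_{a,b}=U+W,\qquad U=Z_{a+1,b},\qquad W=Z_{a,b+1}.
\]
The ratio $X=U/(U+W)$ is the centre of mass of the Gibbs measure. Let $H=UW/(U+W)=X(1-X)Z_{a,b}$.

\begin{lemma}
For $0<\beta<1$ and $a,b>-1-\gamma$, the variables $X$ and $H$ are independent, and $X$ has the Beta density $\pi_{A,B}(x)\propto x^{A-1}(1-x)^{B-1}$.
\end{lemma}

\begin{proof}
We first show that for every smooth $\Phi=\Phi(U,W)$ with compact support in $(0,\infty)^2$,
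\begin{equation}\label{ward}
\E\Big[\big((1+a)W-(1+b)U\big)\Phi+\gamma\big(U^2\Phi_U-W^2\Phi_W\big)\Big]=0,
\end{equation}
where the subscripts denote partial derivatives.

For $0<\delta<1$ put $\rho(x)=(x+\delta)^a(1-x+\delta)^b$, $\phi(x)=x(1-x)\rho(x)$ and $\nu=\rho\,\mu_\epsilon$. For the moment evaluate $\Phi$ and its derivatives at $\big(\int x\,d\nu,\int(1-x)\,d\nu\big)$, all integrals being over $[0,1]$. We have $e_\epsilon'=-\beta V_\epsilon'e_\epsilon$, $\E\,V_\epsilon'(x)V_\epsilon(y)=C_\epsilon'(x-y)$ and $C_\epsilon'(0)=0$. Gaussian integration by parts thus gives
\[
\E\big[e_\epsilon'(x)\Phi\big]=\gamma\,\E\Big[e_\epsilon(x)\int C_\epsilon'(x-y)\big(y\Phi_U+(1-y)\Phi_W\big)\nu(dy)\Big].
\]
Multiply by $\phi(x)$ and integrate over $x$. Since $\phi(0)=\phi(1)=0$, the left side becomes $-\E[\Phi\int\phi'\,d\mu_\epsilon]$. On the right we symmetrize in $x$ and $y$, using that $C_\epsilon'$ is odd and that
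\begin{align*}
x(1-x)\,y-y(1-y)\,x&=-(x-y)\,xy,\\
x(1-x)(1-y)-y(1-y)(1-x)&=(x-y)(1-x)(1-y).
\end{align*}
The factor $x-y$ cancels the singularity of $C_\epsilon'$. With $k(x)=-\frac12xC_1'(x)$ we obtain
\begin{equation}\label{wardeps}
\E\Big[\Phi\int\phi'\,d\mu_\epsilon+\gamma\iint k\Big(\frac{x-y}{\epsilon}\Big)\big(xy\,\Phi_U-(1-x)(1-y)\Phi_W\big)\nu(dx)\nu(dy)\Big]=0 .
\end{equation}
The function $k$ is bounded, and
\[
\frac{\phi'(x)}{\rho(x)}=1-2x+a(1-x)\frac{x}{x+\delta}-bx\,\frac{1-x}{1-x+\delta}
\]
is bounded uniformly in $\delta$. On the support of $\Phi$ the total mass of $\nu$ is bounded. So the random variable in (\ref{wardeps}) is bounded by a constant independent of $\epsilon$ and $\delta$, and limits can be taken inside the average.

Let first $\epsilon\to0$, along a sequence for which $\mu_\epsilon\to\mu$ almost surely. The kernel $k((x-y)/\epsilon)$ tends to $1$ uniformly outside any neighbourhood of the diagonal. The diagonal has no mass under $\mu\otimes\mu$, because $\mu$ has no atoms. Hence $k$ is replaced by $1$ in the limit, and the double integrals factorize. Next let $\delta\to0$. Then $\phi'/\rho\to(1+a)(1-x)-(1+b)x$ on $(0,1)$, and $\rho$ is dominated by a constant times $x^{\min(a,0)}(1-x)^{\min(b,0)}$, which is $\mu$-integrable by Section 2.3. This proves (\ref{ward}).

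Now use $(X,H)\in(0,1)\times(0,\infty)$ as coordinates, so that $U=H/(1-X)$ and $W=H/X$. The operator $U^2\partial_U-W^2\partial_W$ annihilates $1/H=1/U+1/W$ and sends $X$ to $H$. It therefore equals $H\partial_X$. For $\Phi=f(X)g(H)/H$, with $f$ and $g$ smooth and compactly supported, (\ref{ward}) reads
\[
0=\E\Big[g(H)\Big(f'(X)+\Big(\frac{A-1}{X}-\frac{B-1}{1-X}\Big)f(X)\Big)\Big]
=\E\Big[g(H)\,\frac{(f\pi_{A,B})'(X)}{\pi_{A,B}(X)}\Big].
\]
Every $\chi\in C_c^\infty(0,1)$ with $\int\chi\,\pi_{A,B}=0$ has the form $(f\pi_{A,B})'/\pi_{A,B}$, so $\E[g(H)\chi(X)]=0$ for all such $\chi$. The measure $\E[g(H);X\in dx]$ is thus a multiple of $\pi_{A,B}(x)\,dx$. Its total mass is $\E\,g(H)$, and the lemma follows.
\end{proof}

\subsection{Shifting an edge charge}

We have $1/Z_{a,b}=X(1-X)/H$ and $1/Z_{a+1,b}=(1-X)/H$. By the lemma, the unknown factor $\E H^{-q}$ cancels in the ratio of the moments, leaving two Euler integrals:
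\begin{equation}\label{R1}
\frac{S(q;a+1,b)}{S(q;a,b)}=\frac{\E(1-X)^q}{\E\,X^q(1-X)^q}=\frac{\Gamma(A)\,\Gamma(A+B+2q)}{\Gamma(A+q)\,\Gamma(A+B+q)} .
\end{equation}

\subsection{Shifting the order}

Since $\mu$ has no atoms, $x\mapsto\mu[0,x]$ is continuous, and for $q>0$ the chain rule gives
\[
\mu[0,\tfrac12]^{-q}-\mu[0,1]^{-q}=q\int_{1/2}^1\mu[0,x]^{-q-1}\,\mu(dx).
\]
Put $\xi=q(1+\gamma+\gamma q)$. By (\ref{scal}), the average of the left side is $(2^\xi-1)\,\E Z_{0,0}^{-q}$. By (iii) and (\ref{scal}), the average of the right side is
\[
q\int_{1/2}^1\E\Big(\int_0^x(x-y)^{-2\gamma}\mu(dy)\Big)^{-q-1}dx
=q\,\E Z_{0,-2\gamma}^{-q-1}\int_{1/2}^1x^{-\xi-1}dx ,
\]
because $(q+1)(1+\gamma q)=\xi+1$. The charge $-2\gamma$ is admissible since $\gamma<1$. The last integral equals $(2^\xi-1)/\xi$, and so
\begin{equation}\label{R2}
\frac{S(q+1;0,-2\gamma)}{S(q;0,0)}=\frac{1+\gamma+\gamma q}{\Gamma(1-\gamma)} .
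\end{equation}

\section{High temperature phase}

The function $F$ obeys the same two relations. Replacing $a$ by $a+1$ replaces $A$ by $A+\tau$, and (\ref{G2}) gives (\ref{R1}) for $F$, the powers of $\beta$ and $2\pi$ cancelling. The charges $(0,0)$ and $(0,-2\gamma)$ correspond to $(A,B)=(\tau+1,\tau+1)$ and $(\tau+1,\tau-1)$. By (\ref{G1}),
\[
\frac{F(q+1;0,-2\gamma)}{F(q;0,0)}
=\frac{\kappa\,\G(\tau-1)}{\G(\tau+1)}\cdot\frac{\G(\tau+q+1)\,\G(2\tau+q+2)}{\G(\tau+q+2)\,\G(2\tau+q+1)}
=\frac{\beta}{\Gamma(1-\gamma)}\cdot\frac{1+\gamma+\gamma q}{\beta},
\]
which is (\ref{R2}). For $q>0$ the ratio $K=S/F$ therefore satisfies
\begin{equation}\label{per}
K(q;a+1,b)=K(q;a,b),\qquad K(q+1;0,-2\gamma)=K(q;0,0).
\end{equation}
We now show that $K=1$.

\subsection{Dependence on the edge charges}

Fix $q>0$ and $b$, and omit them from the notation. The moment $S(a)$ increases with $a$, because $x^a$ decreases. On the other hand, by (\ref{F}) and (\ref{G3}),
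\[
\partial_A\ln F=\int_0^q\big[h(A+B+q+u)-h(A+u)\big]\,du\longrightarrow0\qquad(A\to\infty).
\]
For $a<a'$ and integers $n\to\infty$ we get
\[
\frac{K(a)}{K(a')}=\frac{K(a+n)}{K(a'+n)}\le\frac{F(a'+n)}{F(a+n)}\longrightarrow1 .
\]
So $K$ is nondecreasing and periodic in $a$, hence constant in $a$. Both $S$ and $F$ are symmetric in $a$ and $b$. Thus $K=K(q)$ depends on neither charge, and (\ref{per}) becomes $K(q+1)=K(q)$.

\subsection{Dependence on the order}

Take $a=b=0$. By H\"older's inequality, $\ln\E\,\mu[0,t]^{-q}$ is convex in $q$. By (\ref{scal}) this says that $\partial_q^2\ln S\ge2\gamma\ln t$ for every $t<4$, that is,
\[
\partial_q^2\ln S\ge4\gamma\ln2 .
\]
By (\ref{G3}), the function $F$ attains this bound as $q\to\infty$:
\[
\partial_q^2\ln F=4h(A+B+2q)-h(\tau+q)-h(A+q)-h(B+q)-h(A+B+q)\longrightarrow4\gamma\ln2 .
\]
Hence $(\ln K)''(q)=\lim_{n\to\infty}(\ln K)''(q+n)\ge0$. A convex periodic function is constant, and $K(q)\to1$ as $q\downarrow0$. This proves (\ref{main}) for all $q>0$ and all $a,b>-1-\gamma$.

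\subsection{Positive and complex moments}

Let $q_0\le0$ be the infimum of the real $q$ for which $\E z_{a,b}^{-q}<\infty$. The moment is holomorphic for $\Re q>q_0$, and $F$ is holomorphic for $\Re q>-q_*$, so the two agree on the smaller half-plane. By Landau's theorem \cite[Chapter II, \S5]{Widder}, the Laplace transform of a positive measure on $[0,\infty)$ is singular at its abscissa of convergence, if that abscissa is finite. We apply this to $\E[z_{a,b}^{-q};z_{a,b}\ge1]$, the remaining part of the moment being entire. It follows that $q_0\le-q_*$, which proves (\ref{main}).

At $q=-q_*$ the denominator of (\ref{F}) vanishes. The numerator vanishes only if $A=B=q_*$, and then its zero is simple while that of the denominator is at least double. So $F$ has a pole at $-q_*$. Since $z^p\le1+z^{p'}$ for $0\le p\le p'$, every moment of order $p'\ge q_*$ is infinite. The theorem is proved for $\beta<1$.

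\subsection{Duality}

Let $a=b=0$ and $Q=\beta+1/\beta$, and consider the generating function
\[
\tilde g_\beta(y)=\E\exp\big(-e^{\beta y}z_{0,0}/2\pi\big).
\]
It is the probability that $Y=\beta^{-1}\ln(2\pi\mathcal E/z_{0,0})$ exceeds $y$, where $\mathcal E$ is an independent exponential variable of mean one. For $\Re s\ge0$ we have $\E e^{sY}=(2\pi)^{s/\beta}\Gamma(1+s/\beta)F(s/\beta;0,0)$. Applying (\ref{G1}) to $\G(\tau)/\G(\tau+s/\beta)$ gives
\begin{equation}\label{dual}
\E\,e^{sY}=(2\pi)^s\,\Gamma(1+\beta s)\,\Gamma(1+s/\beta)\,\frac{G_\beta(Q)^3\,G_\beta(2Q+2s)}{G_\beta(Q+s)^3\,G_\beta(2Q+s)} .
\end{equation}
As $G_\beta=G_{1/\beta}$, the right side is invariant under $\beta\to1/\beta$. This is the duality of \cite{FLR}. (There $z$ is divided by $2$ instead of $2\pi$, which changes only the mean of $Y$.) As in \cite{FLR}, it is a symmetry of the high temperature expression and not a statement about the model at $\beta>1$.

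\section{The critical temperature}

Fix $a,b>-2$, so that the result above applies to all $\beta<1$ close to $1$. We write $z^{(\beta)}$ for $z_{a,b}$ and $F_\beta$ for $F$. The function $F_\beta(q;a,b)$ is continuous in $\beta$ as long as $q>-q_*$.

To use (\ref{crit}) with a possibly unbounded weight, we cut off the edges. For $t<\frac12$, insert in $z^{(\beta)}$ a continuous factor $0\le\chi_t\le1$ that equals $1$ on $[t,1-t]$ and has compact support in $(0,1)$. Call the result $z^{(\beta)}_t$. By (\ref{crit}), $z_t^{(\beta)}\to z_t^{(1)}$ in probability as $\beta\uparrow1$, and clearly $z_t^{(1)}\to z^{(1)}$ as $t\to0$. Fix $0<p<\min(1,2+a,2+b)$. For $\beta<1$ close to $1$, (\ref{scal}) and (\ref{main}) give
\[
\E\big(z^{(\beta)}-z^{(\beta)}_t\big)^p\le c\,\Big[t^{p(1+a+\gamma-\gamma p)}F_\beta(-p;a,0)+t^{p(1+b+\gamma-\gamma p)}F_\beta(-p;0,b)\Big],
\]
with $c$ independent of $\beta$ and $t$. The right side tends to $0$ with $t$, uniformly in such $\beta$. Hence $z^{(\beta)}\to z^{(1)}$ in probability, as variables with values in $[0,\infty]$.

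For $q>0$ the variables $(z^{(\beta)})^{-q}$ are uniformly integrable as $\beta\uparrow1$, since their second moments $F_\beta(2q;a,b)$ stay bounded. Thus (\ref{main}) holds at $\beta=1$ for $q>0$. In particular $z^{(1)}>0$ almost surely, and letting $q\downarrow0$ shows that $z^{(1)}<\infty$ almost surely. The argument of Section 4.3 now applies without change, and the proof of the theorem is complete.

In terms of the ordinary Barnes function $G=G_1$, the critical moments are
\begin{equation}\label{critM}
\E\,z_{a,b}^{1-s}=\frac{G(2+a)\,G(2+b)\,G(2+a+b+2s)}{G(s)\,G(1+a+s)\,G(1+b+s)\,G(3+a+b+s)},
\end{equation}
for $\Re s>\max(0,-1-a,-1-b)$.

\section{Conclusion}

We have derived the distribution of the partition function on the interval, above and at the critical temperature, for all edge charges $a,b>-1-\beta^2$. The exact logarithmic form of the covariance entered in two ways. Its derivative is cancelled by the factor $x-y$ in the symmetrization, and a dilation changes it by a constant. The lemma also gives a picture of the binding transition discussed in \cite{FLR}. For $\beta<1$ and fixed $b$, the Beta parameter $A$ tends to $0$ as $a\downarrow-1-\beta^2$, and the centre of mass of the Gibbs measure collapses onto the edge.

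Under the freezing hypothesis of \cite{FLR}, formula (\ref{dual}) at $\beta=1$ describes the minimum of the potential on $[0,1]$, up to a shift. Freezing is a separate question, for which we refer to the rigorous results of \cite{MRV,BH}.

\appendix
\section{The generalized Barnes function}

For $\Re x>0$ and $Q=\beta+1/\beta$,
\[
\ln G_\beta(x)=\frac{x-Q/2}{2}\ln2\pi+\int_0^\infty\frac{dt}{t}\Big[\frac{e^{-Qt/2}-e^{-xt}}{(1-e^{-\beta t})(1-e^{-t/\beta})}+\frac{e^{-t}}{2}\Big(\frac Q2-x\Big)^2+\frac{Q/2-x}{t}\Big].
\]
This expression is continuous in $(\beta,x)$ and invariant under $\beta\to1/\beta$. One has $G_\beta(x)=(2\pi)^{(x-Q/2)/2}/\Gamma_\beta(x)$, where $\Gamma_\beta$ is Barnes' double gamma function \cite{Barnes}. It is classical that $1/\Gamma_\beta$ is entire, with zeros at $-m\beta-n/\beta$ for integers $m,n\ge0$, the zero at the origin being simple, and that
\[
\Gamma_\beta(x+\beta)=\sqrt{2\pi}\,\beta^{\beta x-1/2}\,\Gamma_\beta(x)/\Gamma(\beta x),
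\]
together with the same relation for $1/\beta$. These two relations are (\ref{G1}) and (\ref{G2}). Differentiating the integral twice and using $\int_0^\infty(e^{-t}-e^{-xt})\,dt/t=\ln x$, we find
\[
(\ln G_\beta)''(x)=\ln x+\int_0^\infty e^{-xt}\Big[\frac1t-\frac{t}{(1-e^{-\beta t})(1-e^{-t/\beta})}\Big]dt .
\]
The bracket is $O(1+t)$, so the last integral is $O(1/x)$ as $x\to+\infty$. This is (\ref{G3}).

It remains to compare (\ref{F}) with the expressions printed in \cite{FLR}. The comparison plays no part in the proof of the theorem. It uses the doubling formula, also noted in \cite{FLR},
\[
G_\beta(2x)=c_\beta\,2^{2x^2-(1+Q)x}\,\pi^{-x}\,G_\beta(x)\,G_\beta\big(x+\tfrac\beta2\big)\,G_\beta\big(x+\tfrac1{2\beta}\big)\,G_\beta\big(x+\tfrac Q2\big),
\]
with $c_\beta$ a constant. To check it, observe that the ratio of the two sides has period $\beta/2$, by (\ref{G1}) and Legendre's duplication formula. Its second logarithmic derivative tends to $0$ at $+\infty$ by (\ref{G3}), so the ratio is constant.

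For $a=b=0$ put $x=\beta s+1/\beta$. Up to factors independent of $s$, the doubling formula and (\ref{G1}) give
\begin{align*}
F(s-1;0,0)&\propto\frac{\kappa^s\,G_\beta(2x)}{G_\beta(x-\beta)\,G_\beta(x)^2\,G_\beta(x+Q)}\\
&\propto2^{(s-1)(2+\gamma(2s+1))}\,\pi^{1-s}\,\Gamma\big(1+\gamma(s-1)\big)\,
\frac{G_\beta(x+\frac\beta2)\,G_\beta(x+\frac1{2\beta})\,G_\beta(x+\frac Q2)}{G_\beta(x)^2\,G_\beta(x+Q)} .
\end{align*}
For $\beta=1$ put $x=s+1+(a+b)/2$. Then (\ref{critM}) becomes
\[
F(s-1;a,b)\propto2^{2s^2+(1+2a+2b)s}\,\pi^{1-s}\,\frac{\Gamma(x)\,G(x)^2\,G(x+\frac12)^2}{G(s)\,G(1+a+s)\,G(1+b+s)\,G(3+a+b+s)} .
\]
In both cases the constant is fixed by the value $1$ at $s=1$. These are the high temperature formula and the critical formula of \cite{FLR}.

\end{document}
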